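\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\xbar}{\bar x_C}

\title{Optimal screening of new inmates in SIS prison models:\\ threshold feedback, discounting and the dispersal curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the finite-horizon problem of screening new inmates for an SIS disease, posed by Gajardo, Riquelme and Vicencio. We allow imperfect tests and treatments, any basic reproduction number and any nonnegative discount rate. For strongly concave dynamics and a concave increasing cost of infection, we prove that it is optimal to screen everybody when the prevalence is below a threshold and nobody otherwise. The threshold is continuous and nondecreasing in the remaining time, and every optimal control has at most two switches. For mass-action incidence and linear costs we determine all optimal controls from every initial condition. If the price of screening is below an explicit critical value, this synthesis, constructed for all nonnegative states, contains a dispersal curve from which exactly two controls are optimal. The curve is absent from the synthesis in the preprint of those authors, and we give data satisfying their assumptions for which the excess cost of their feedback grows linearly with the horizon.
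\end{abstract}

\section{Introduction}

Infections circulate easily in prisons, and the turnover of inmates keeps bringing new cases in and carrying them back to the community \cite{who2007}. Admission is a natural moment to test and treat. Models of screening and quarantine in prisons have been studied, for instance, in \cite{ching,gani}. Since testing is costly, one would like to know at which prevalence levels, and for how long, an entry screening program is worth running.

Gajardo, Riquelme and Vicencio \cite{GRV} formulated this question as an optimal control problem for an SIS (susceptible-infected-susceptible) model with mass-action incidence and undiscounted linear costs. They assume a perfectly sensitive test, a fully effective treatment and a basic reproduction number $\mathcal R_0>1$. From the conservation of the Hamiltonian they deduce that optimal controls have at most two switches. They then compute the curves on which extremals switch, and their main result \cite[Propositions 3 and 4]{GRV} is a feedback synthesis assembled from these curves.\footnote{All our references to \cite{GRV} are to the arXiv version of November 2020. We have not been able to consult the journal version.}

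The purpose of this paper is to solve the problem without the assumptions on the test, the treatment and $\mathcal R_0$, and with discounting. There are two main results.

Theorem \ref{thm:general} covers all strongly concave dynamics, including saturating incidence, and all concave increasing costs of infection (Assumption \ref{ass}). It gives an optimal feedback of threshold type and the bound of two switches. It also identifies two explicit critical prices $C^-\le C^+$, which coincide exactly when there is no discounting. Consider the rule ``screen whenever this would pay if no screening were done later''. When all horizons and all nonnegative initial states are allowed, this rule coincides with the optimal feedback if and only if the price $C$ of screening satisfies $C\ge C^+$, and two switches occur if and only if $C<C^-$.

Theorem \ref{thm:synthesis} treats mass-action incidence with linear costs for $C<C^+$, and lists all optimal controls. The threshold consists of an initial part of the curve of last switch, then a dispersal curve on which two different strategies have the same cost, and finally, if $C<C^-$, a part of the curve of first switch. For prevalences in $[0,1]$ and a given horizon, the synthesis is obtained by restriction.

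These results change the answer also under the assumptions of \cite{GRV}. The synthesis given there is correct for $C\ge C^+$. For $C<C^+$, the curve of last switch ceases to be optimal at an explicit point, and Propositions 3 and 4 of \cite{GRV} fail whenever this point is interior to the state-time domain. Section \ref{sec:undiscounted} explains why, and gives a counterexample that can be checked independently of the rest of the paper.

Scalar problems that are affine in the control have mostly been studied near a turnpike, where most rapid approach paths are optimal \cite{clark,rapaport} or the singular control saturates \cite{bayen,dmitruk}. As observed in \cite{GRV}, the singular state here is an anti-turnpike. Curves on which two families of extremals tie are familiar from planar time-optimal synthesis \cite{boscain}, and they are the finite-horizon counterpart of Skiba points \cite{skiba}. For the nonconvexity of SIS control problems with treatment, see \cite{goldman,rowthorn}. Concavity of the value function is used in \cite{pugliese} to show, in a stochastic infinite-horizon model, that the optimal intervention does not increase with prevalence. Our proof that the threshold is monotone combines the classical exchange of crossing trajectories with increasing differences \cite{topkis}. This monotonicity replaces the conservation of the Hamiltonian, which is lost under discounting. To decide which extremals are optimal, we compare their costs directly, so no verification theorem is needed.

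Section \ref{sec:model} states the problem, and Section \ref{sec:prelim} contains the assumptions and some identities. In Section \ref{sec:study} we construct the threshold and bound the number of switches. The main results are stated and proved in Section \ref{sec:synthesis}, and Section \ref{sec:conclusions} concludes. Two computations for the mass-action case are placed in the Appendix.

\section{Entry screening in a population of constant size (SIS model)}\label{sec:model}

We use the model of \cite{GRV} with a general force of infection $\varphi$. Inmates enter and leave at the per-capita rate $\mu>0$, and infected inmates recover, without immunity, at the rate $\gamma>0$. A proportion $p_I\in(0,1]$ of the entrants is infected, and we put $\mu_I:=p_I\mu$. If the test has sensitivity $1-\eta>0$ and the treatment succeeds with probability $\pi>0$, then screening all entrants removes infections at the rate
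\[
m:=(1-\eta)\pi\mu_I\in(0,\mu_I].
\]
Screening a fraction $u$ of them removes infections at the rate $w=mu$, which we take as the control.

Let $\tau>0$ be the time that remains until the end of the planning period. Starting from $x$, the prevalence $y(\cdot)$ solves
\begin{equation}\label{eq:dyn}
\dot y(t)=F(y(t))-w(t),\qquad y(0)=x,\qquad w(t)\in[0,m]\quad\text{a.e. } t\in[0,\tau],
\end{equation}
where $F(x)=\mu_I+\varphi(x)(1-x)-(\gamma+\mu)x$.

Let $\ell(x)$ be the cost per unit time of the prevalence $x$, and let $\rho\ge0$ be the discount rate. The price $C>0$ of a unit of $w$ includes the tests and the treatment of true and false positives. The problem is
\begin{equation}\label{eq:problem}
V(x,\tau):=\min_{w(\cdot)\text{ measurable}}J(w;x,\tau),\qquad
J(w;x,\tau):=\int_0^\tau e^{-\rho t}\big[\ell(y(t))+Cw(t)\big]\,dt .
\end{equation}
By the \emph{mass-action case} we mean
\begin{equation}\label{eq:mass}
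F(x)=\mu_I+Bx-Ax^2,\qquad \ell(x)=x,
\end{equation}
which corresponds to $\varphi(x)=\beta x$, $A=\beta>0$ and $B=\beta-\gamma-\mu$. Here $\mathcal R_0=\beta/(\gamma+\mu)$. The setting of \cite{GRV} is \eqref{eq:mass} with $\rho=0$, $m=\mu_I$, $B>0$ and $\tau=T-t_0$.

\section{Assumptions and preliminaries}\label{sec:prelim}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
The functions $F$ and $\ell$ are of class $\mathcal C^2$ on $[0,\infty)$, and for some constant $c>0$,
\[
F''\le -c,\qquad F(0)\ge m>0>F(1),\qquad \ell'>0,\qquad \ell''\le0 .
\]
\end{assumption}

It always holds in the mass-action case. More generally, if $\varphi\in\mathcal C^2([0,1])$ satisfies $\varphi(0)=0$, $\varphi'>0$ and $\varphi''\le0$, then $F''<0$ on $[0,1]$, and we may continue $F$ beyond $1$ by its Taylor polynomial of order two. An example is $\varphi(x)=\beta x/(1+\alpha x)$ with $\alpha\ge0$. We allow all initial states $x\ge0$, so that the switching curves are not cut off at $x=1$. Since $[0,1]$ is invariant, the extension has no effect on the problem for $x\le1$.

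Put $G:=m-F$. Let $r_0\in(0,1)$ be the zero of $F$, and let $r_m\in[0,r_0)$ be the largest zero of $G$. These are the steady states without screening and with full screening. By concavity, $G\le0$ on $[0,r_m]$, while $G>0$ and $G'>0$ on $(r_m,\infty)$. By scalar comparison, the intervals $[0,r_0)$, $(r_m,\infty)$ and $[0,R]$ with $R\ge r_0$ are invariant under every control. Optimal controls exist by Filippov's theorem \cite{clarke}, their tails are optimal, and $V$ is locally Lipschitz by Gronwall's inequality. We identify controls that agree almost everywhere, and we call $w\equiv0$ the \emph{null control}.

To any control $w$, optimal or not, we associate the adjoint function
\begin{equation}\label{eq:lambda}
\lambda(t):=\int_t^\tau \ell'(y(s))\exp\Big(\int_t^s\big(F'(y(r))-\rho\big)dr\Big)ds .
\end{equation}
It is of class $\mathcal C^1$, positive on $[0,\tau)$ and zero at $\tau$. In terms of the strictly concave function
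\[
g(x):=\ell(x)+C\big(F(x)-\rho x\big),
\]
it satisfies
\begin{equation}\label{eq:adjoint}
\dot\lambda=(\rho-F'(y))\lambda-\ell'(y)=(\rho-F'(y))(\lambda-C)-g'(y).
\end{equation}
We write $J^0(x,\tau)$ for the cost of the null control and $\Lambda(x,\tau)$ for the corresponding value of $\lambda(0)$. The \emph{gain} of a control $w$ is $J^0(x,\tau)-J(w;x,\tau)$.

\begin{lemma}\label{lem:basic}
Let $w$ be any control on $[0,\tau]$, with $\tau>0$.
\begin{enumerate}
\item The function $J(w;\cdot,\tau)$ has derivative $\lambda(0)$ and negative second derivative. In particular $\Lambda=J^0_x$ and $\Lambda_x<0$. Moreover,
\begin{equation}\label{eq:pde}
0<\Lambda_\tau=g'+(F'-\rho)(\Lambda-C)+F\Lambda_x .
\end{equation}
\item We have $\lambda(0)\ge\Lambda(x,\tau)$, with strict inequality if $w$ is not null. If $x>r_m$, then also $\lambda(0)\le(\ell(x)-\ell(r_m))/G(x)$, and this bound tends to $0$ as $x\to\infty$.
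\item The gain of $w$ equals
\begin{equation}\label{eq:gain}
\int_0^\tau e^{-\rho t}\,w(t)\big[\Lambda(y(t),\tau-t)-C\big]\,dt .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item Since $\partial y(s)/\partial x=\exp\int_0^sF'(y)>0$, differentiation of the cost gives $\lambda(0)$. For $t=0$ and $s>0$, the integrand of \eqref{eq:lambda} is positive and has negative derivative in $x$. This gives the signs. Along a null trajectory $\lambda(t)=\Lambda(y(t),\tau-t)$, so \eqref{eq:adjoint} gives the identity in \eqref{eq:pde}.

\item The trajectory of $w$ lies below the null trajectory, and strictly so near $t=\tau$ if $w$ is not null. As $\ell'$ is nonincreasing and $F'$ is strictly decreasing, the first claim follows from \eqref{eq:lambda}. For the same reason $\lambda(0)$ is largest for $w\equiv m$. For this control $\exp\int_0^sF'(y)=-\dot y(s)/G(x)$, and dropping the discount factor gives the bound. Finally, $\ell$ grows at most linearly and $G$ at least quadratically.

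\item The cost of the null control satisfies $J^0_\tau=\ell+F\Lambda-\rho J^0$. Hence the derivative of $e^{-\rho t}J^0(y(t),\tau-t)$ is $-e^{-\rho t}(\ell+w\Lambda)$, and we integrate over $[0,\tau]$.\qedhere
\end{enumerate}
\end{proof}

For $x>r_m$ define the weight
\[
\omega(x):=\exp\Big(\rho\int_{r_0}^x\frac{dz}{G(z)}\Big).
\]
On an arc with $w=m$ in $(r_m,\infty)$ the state is strictly decreasing. Taking it as the independent variable, \eqref{eq:adjoint} becomes
\begin{equation}\label{eq:arc}
\frac{d}{dy}\big[\omega(y)G(y)(\lambda-C)\big]=\omega(y)g'(y).
\end{equation}

The two critical prices are
\begin{equation}\label{eq:prices}
C^-:=\frac1m\int_{r_m}^{r_0}\ell'(x)\,\omega(x)\,dx,\qquad
C^+:=\frac1m\int_{r_m}^{r_0}\ell'(x)\exp\Big(-\rho\int_{r_m}^x\frac{dz}{F(z)}\Big)dx .
\end{equation}
They do not depend on $C$. We write $\Lambda(x,\infty):=\sup_\tau\Lambda(x,\tau)$.

\begin{lemma}\label{lem:prices}
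We have
\begin{equation}\label{eq:priceid}
C^+=\Lambda(r_m,\infty),\qquad \int_{r_m}^{r_0}\omega g'\,dx=m(C^--C).
\end{equation}
If $\rho=0$, then $C^-=C^+=(\ell(r_0)-\ell(r_m))/m$. If $\rho>0$, then $C^-<C^+$.
\end{lemma}

\begin{proof}
Along the null trajectory from $r_m$ we have $\exp\int_0^sF'(y)=\dot y(s)/m$, and a change of variable in \eqref{eq:lambda} gives the first identity. The second follows from $\omega g'=\omega\ell'-C(\omega G)'$, since $\omega G$ equals $m$ at $r_0$ and tends to $0$ at $r_m$. The case $\rho=0$ is clear.

Let $\rho>0$, $d:=r_0-r_m$ and $\nu:=\rho d/m$. On $(r_m,r_0)$, strict concavity gives $F(z)>m(r_0-z)/d$ and $G(z)<m(z-r_m)/d$. Therefore
\[
m(C^+-C^-)>\int_{r_m}^{r_0}\ell'(x)\Big[\Big(\frac{r_0-x}{d}\Big)^{\nu}-\Big(\frac{x-r_m}{d}\Big)^{\nu}\Big]dx .
\]
The bracket is odd about the midpoint of the interval and positive to its left. As $\ell'$ is nonincreasing, the integral is nonnegative.
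\end{proof}

\section{Study of the optimal control problem}\label{sec:study}

\subsection{Zeros of the switching function}

The final state is free, so the Pontryagin Maximum Principle \cite{clarke} holds in normal form. It says that an optimal control satisfies
\begin{equation}\label{eq:pmp}
w=m\ \text{ a.e. on }\{\lambda>C\},\qquad w=0\ \text{ a.e. on }\{\lambda<C\}.
\end{equation}
In \cite{GRV}, singular arcs are excluded by the Legendre--Clebsch condition. The next second-order argument excludes even a single degenerate zero of $\lambda-C$.

\begin{proposition}\label{prop:simple}
Along an optimal trajectory, $\lambda(t)=C$ implies $\dot\lambda(t)=-g'(y(t))\ne0$.
\end{proposition}

\begin{proof}
Suppose that $\lambda(t)=C$ and $\dot\lambda(t)=0$. Then $t<\tau$, and passing to a tail we may assume $t=0$. Given a small $\varepsilon>0$, let $\tilde w$ equal $w$ on $(\varepsilon,\tau]$ and equal one of the constants $0$, $m$ on $[0,\varepsilon]$. We choose the constant so that $\int_0^\varepsilon|\tilde w-w|\ge m\varepsilon/2$.

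Let $\tilde y$ be the new trajectory and $\delta:=\tilde y-y$. Then $\dot\delta=h(t)\delta-(\tilde w-w)$, where $|h|\le N$ for a constant $N$ independent of $\varepsilon$. Since $\tilde w-w$ has constant sign, $|\delta|\ge e^{-N\tau}m\varepsilon/2$ on $[\varepsilon,\tau]$. Adding $\int_0^\tau\frac{d}{dt}(e^{-\rho t}\lambda\delta)\,dt=0$ to the difference of the costs gives
\begin{align*}
J(\tilde w;x,\tau)-J(w;x,\tau)
&=\int_0^\tau e^{-\rho t}\Big\{(C-\lambda)(\tilde w-w)+\big[\ell(\tilde y)-\ell(y)-\ell'(y)\delta\big]\\
&\hspace{3cm}+\lambda\big[F(\tilde y)-F(y)-F'(y)\delta\big]\Big\}dt\\
&\le m\int_0^\varepsilon|C-\lambda|\,dt-\frac c2\int_\varepsilon^\tau e^{-\rho t}\lambda\,\delta^2\,dt .
\end{align*}
The first integral in the last line is $o(\varepsilon^2)$, and the second is at least a positive constant times $\varepsilon^2$. This contradicts optimality.
\end{proof}

\subsection{The threshold and the number of switches}

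\begin{proposition}\label{prop:threshold}
For every $\tau>0$, the function $V(\cdot,\tau)$ is strictly concave, and $V(x,\tau)-Cx$ has a unique maximizer $\theta(\tau)$ on $[0,\infty)$. The function $\theta$ is bounded, continuous and nondecreasing. Along every optimal trajectory, for $t<\tau$,
\begin{equation}\label{eq:sides}
y(t)<\theta(\tau-t)\ \Longrightarrow\ \lambda(t)>C,\qquad
y(t)>\theta(\tau-t)\ \Longrightarrow\ \lambda(t)<C .
\end{equation}
\end{proposition}

\begin{proof}
If $w$ is optimal from $(x,\tau)$, Lemma \ref{lem:basic} gives
\begin{equation}\label{eq:tangent}
V(z,\tau)\le J(w;z,\tau)<V(x,\tau)+\lambda(0)(z-x)\qquad\text{for all } z\ne x .
\end{equation}
Hence $V(\cdot,\tau)$ is strictly concave. By the same lemma there is $R$, independent of $\tau$, such that $\lambda(0)<C$ when $x=R$. By \eqref{eq:tangent}, the maximizer $\theta(\tau)$ then exists and lies in $[0,R]$. It is continuous because it is unique and $V$ is continuous. Taking $z=\theta(\tau)\ne x$ in \eqref{eq:tangent} gives $(\lambda(0)-C)(\theta(\tau)-x)>0$. Applied to tails, this is \eqref{eq:sides}.

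For the monotonicity we show that, if $x_1<x_2$ and $\tau_1<\tau_2$, then
\begin{equation}\label{eq:exchange}
V(x_1,\tau_2)+V(x_2,\tau_1)\le V(x_1,\tau_1)+V(x_2,\tau_2).
\end{equation}
Let $y_i$ be an optimal trajectory from $(x_i,\tau_i)$. If $y_1$ and $y_2$ meet at some time in $[0,\tau_1]$, we exchange their tails at that time. This produces trajectories for $(x_1,\tau_2)$ and $(x_2,\tau_1)$ with the same total cost. If they do not meet, then $y_1(\tau_1)<y_2(\tau_1)$. In this case we stop $y_2$ at time $\tau_1$ and use its remaining control to prolong $y_1$. The prolongation stays below $y_2$, so the total cost does not increase. This proves \eqref{eq:exchange}.

If we had $x_1:=\theta(\tau_2)<x_2:=\theta(\tau_1)$, the definition of $\theta$ would give
\[
V(x_2,\tau_1)-V(x_1,\tau_1)>C(x_2-x_1)>V(x_2,\tau_2)-V(x_1,\tau_2),
\]
contrary to \eqref{eq:exchange}.
\end{proof}

\begin{proposition}\label{prop:switches}
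An optimal control that is not null has the form $m\mathbf 1_{[t_1,t_2]}$ with $0\le t_1<t_2<\tau$. It satisfies $\lambda>C$ on $(t_1,t_2)$, $\lambda<C$ outside $[t_1,t_2]$, and $\Lambda(y(t_2),\tau-t_2)=C$. If $t_1>0$, then $y(t_1)\ge r_0$ and $C<C^-$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:simple}, $\lambda-C$ has finitely many zeros, and the signs of $\dot\lambda$ at them alternate. By \eqref{eq:sides}, $y(t)=\theta(\tau-t)$ at each zero. If $s<t$ are two zeros, the monotonicity of $\theta$ thus gives $y(s)\ge y(t)$, whence
\[
\dot\lambda(s)=-g'(y(s))\ge-g'(y(t))=\dot\lambda(t).
\]
So a downward crossing of the level $C$ is never followed by an upward one. Together with $\lambda(\tau)=0$ and \eqref{eq:pmp}, this gives the form of the control and the signs of $\lambda-C$. The control is null after $t_2$, so $C=\lambda(t_2)=\Lambda(y(t_2),\tau-t_2)$.

Let $t_1>0$, and put $b:=y(t_1)$ and $a:=y(t_2)$. Then $g'(b)<0<g'(a)$. For $t<t_1$ we have
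\[
y(t)\ge\theta(\tau-t)\ge\theta(\tau-t_1)=b .
\]
Hence $F(b)\le0$, that is, $b\ge r_0$. It follows that $r_m<a<b$, and \eqref{eq:arc} gives $\int_a^b\omega g'=0$.

By \eqref{eq:priceid}, it remains to show that $\int_{r_m}^{r_0}\omega g'>0$. This is clear if $g'(r_0)\ge0$. Otherwise $a<r_0\le b$, and $g'$ is positive on $(r_m,a)$ and negative on $[r_0,b]$. Then $\int_{r_m}^{r_0}\omega g'>\int_a^b\omega g'=0$.
\end{proof}

\section{Optimal synthesis and value function}\label{sec:synthesis}

We first locate the possible switches in the $(x,\tau)$ plane. We then use the gain \eqref{eq:gain} to decide which of them belong to optimal trajectories.

\subsection{Switching times analysis}

\subsubsection{Last switch}

By Lemma \ref{lem:basic}, the set $\{x\ge0:\Lambda(x,\infty)>C\}$ is a bounded interval $[0,a_\infty)$, possibly empty. By \eqref{eq:priceid}, $a_\infty>r_m$ if and only if $C<C^+$. For $a\in[0,a_\infty)$, define $\tau_S(a)$ by $\Lambda(a,\tau_S(a))=C$. The function $\tau_S$ is of class $\mathcal C^1$ and increasing. It tends to $\infty$ at $a_\infty$, since a finite limit would give $\Lambda(a_\infty,\infty)>C$. As in \cite{GRV}, we consider
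\[
S:=\{\Lambda=C\}=\{(a,\tau_S(a)):0\le a<a_\infty\},\qquad
\Theta:=\{\Lambda>C\}=\{(x,\tau):x<a_\infty,\ \tau>\tau_S(x)\}.
\]
Every last switch lies on $S$. The set $\Theta$ is where a brief screening would pay if no screening were done later.

\emph{In the rest of this subsection we consider the mass-action case with $C<C^+$.} Then
\[
g'(x)=2AC(\xbar-x),\qquad \xbar:=\frac{1+C(B-\rho)}{2AC}.
\]
The trajectories with $w=m$ in $\{x>r_m\}$, and those with $w=0$ in $\{x>r_0\}$, are respectively the level curves of
\[
\xi(x,\tau):=\tau-\int_{r_0}^x\frac{dz}{G(z)},\qquad
\zeta(x,\tau):=\tau+\int_1^x\frac{dz}{F(z)} .
\]
For $a\in(r_m,a_\infty)$, put $\xi_S(a):=\xi(a,\tau_S(a))$ and $q(a):=-\Lambda_x(a,\tau_S(a))>0$. Note that
\begin{equation}\label{eq:sign}
\Lambda(x,\tau)-C\quad
\begin{cases}
\text{has the sign of }\ \xi(x,\tau)-\xi_S(x),& \text{if } r_m<x<a_\infty,\\
\text{is negative},& \text{if } x\ge a_\infty .
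\end{cases}
\end{equation}

\begin{lemma}\label{lem:focal}
There is a unique $a_F\in(r_m,a_\infty)$ such that
\begin{equation}\label{eq:aF}
g'(a_F)=m\,q(a_F),
\end{equation}
and $a_F<\xbar$. We have $\xi_S'<0$ on $(r_m,a_F)$ and $\xi_S'>0$ on $(a_F,a_\infty)$, and $\xi_S\to\infty$ at both ends of $(r_m,a_\infty)$. Moreover, $|\xi_S'|$ is decreasing on $(r_m,a_F)$.
\end{lemma}

\begin{proof}
Put $E:=g'/q-m$. By \eqref{eq:pde}, on $S$ we have $0<1/\tau_S'=\Lambda_\tau/q=g'/q-F=G+E$. Hence
\[
\xi_S'=\frac1{G+E}-\frac1G=-\frac{E}{G(G+E)} .
\]
The function $q$ is nondecreasing (Appendix \ref{app:q}). So $g'-mq$, which has the sign of $E$, is strictly decreasing. We have $\xi_S\to\infty$ at $a_\infty$ because $\tau_S\to\infty$, and at $r_m$ because $1/G$ is not integrable there. Thus $\xi_S'$ takes both signs, and it changes sign exactly once, at a point $a_F$ satisfying \eqref{eq:aF}. As $g'(a_F)>0$, we have $a_F<\xbar$.

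On $(r_m,a_F)$, the function $E$ is positive and decreasing, and $G$ is positive and increasing. Therefore $1/|\xi_S'|=G+G^2/E$ is increasing.
\end{proof}

Thus a full-screening trajectory is tangent to $S$ at the state $a_F$. We denote the part of $S$ up to this point by
\[
S_F:=\{(a,\tau_S(a)):0\le a\le a_F\}.
\]

\subsubsection{First switch}

For $a\in(r_m,a_F]$, the full-screening trajectory that ends at $(a,\tau_S(a))$ is the graph of
\[
\tau_a(x):=\tau_S(a)+\int_a^x\frac{dz}{G(z)},\qquad x\ge a .
\]
Starting from $(x,\tau_a(x))$, consider the control that screens until the state is $a$ and is null afterwards. By \eqref{eq:arc} and \eqref{eq:gain}, its initial adjoint value is $\lambda_a(x)$ and its gain is $e^{-\rho\tau_a(x)}P(a,x)$, where
\begin{equation}\label{eq:P}
\lambda_a(x):=C+\frac{1}{\omega(x)G(x)}\int_a^x\omega g'\,dz,\qquad
P(a,x):=m\int_a^x e^{\rho\tau_a(z)}\,\frac{\Lambda(z,\tau_a(z))-C}{G(z)}\,dz .
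\end{equation}
Since $\omega$ is nondecreasing and $g'\to-\infty$, there is a unique $b(a)>\xbar$ with
\begin{equation}\label{eq:b}
\int_a^{b(a)}\omega(z)(z-\xbar)\,dz=0 .
\end{equation}
We have $\lambda_a>C$ on $(a,b(a))$ and $\lambda_a<C$ on $(b(a),\infty)$. So the only possible point of first switch on this trajectory is
\[
p(a):=\big(b(a),\tau_a(b(a))\big).
\]
By the implicit function theorem, $b$ is of class $\mathcal C^1$ and $b'<0$. Whether screening from $p(a)$ pays is decided by the sign of
\[
M(a):=P(a,b(a)).
\]

\begin{lemma}\label{lem:M}
There is $a_\star\in[r_m,a_F)$ such that $M>0$ on $(r_m,a_\star)$ and $M<0$ on $(a_\star,a_F]$. If $a_\star>r_m$, then $M(a_\star)=0$, and on $(r_m,a_\star]$ we have $b(a)>r_0$ and $\frac{d}{da}\zeta(p(a))<0$.
\end{lemma}

\begin{proof}
Write $L:=\Lambda-C$, evaluated at $(z,\tau_a(z))$. Since $\partial_a\tau_a=\xi_S'(a)$ and $L=0$ at $z=a$,
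\[
\partial_aP(a,x)=\xi_S'(a)\int_a^x e^{\rho\tau_a}\,\frac mG\,(\Lambda_\tau+\rho L)\,dz .
\]
From \eqref{eq:pde} and $F+G=m$ we obtain
\[
\frac{d}{dz}\big[e^{\rho\tau_a}FL\big]
=e^{\rho\tau_a}\Big[F'L+F\Lambda_x+\frac FG(\Lambda_\tau+\rho L)\Big]
=e^{\rho\tau_a}\Big[\frac mG(\Lambda_\tau+\rho L)-g'\Big].
\]
As a function of $z$, $e^{\rho\tau_a}$ is a constant multiple of $\omega$. By \eqref{eq:b}, the term containing $g'$ therefore has integral zero over $[a,b]$, where $b=b(a)$. Hence
\[
\partial_aP(a,x)\big|_{x=b}=\xi_S'(a)\,e^{\rho\tau_a(b)}F(b)\big(\Lambda(p(a))-C\big).
\]
Adding $b'\,\partial_xP(a,b)$, we find for $a\in(r_m,a_F)$ that
\begin{equation}\label{eq:Mprime}
M'(a)=e^{\rho\tau_a(b)}\big(C-\Lambda(p(a))\big)\,|\xi_S'(a)|\,D(a),\qquad
D(a):=F(b)+\frac{m\,|b'(a)|}{G(b)\,|\xi_S'(a)|}.
\end{equation}
Lemma \ref{lem:basic} gives $\Lambda(p(a))<\lambda_a(b)=C$, so $M'$ has the sign of $D$.

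The function $D$ is strictly increasing. Indeed, as $a$ increases, $b$ decreases in $(r_m,\infty)$, so $F(b)$ increases and $G(b)$ decreases. Also $|\xi_S'|$ decreases by Lemma \ref{lem:focal}, and $|b'|$ is nondecreasing by Appendix \ref{app:b}.

By \eqref{eq:sign} and Lemma \ref{lem:focal}, $P(a_F,x)<0$ for all $x>a_F$. In particular $M(a_F)<0$. Suppose that $M(a)\ge0$. Then $M'<0$ at some point of $(a,a_F)$. Hence $D<0$ and $M'<0$ on the whole interval $(r_m,a]$. It follows that either $M<0$ everywhere, and we put $a_\star:=r_m$, or $M$ has exactly one zero $a_\star$, with the stated signs.

In the second case $D<0$ on $(r_m,a_\star]$. This forces $F(b)<0$, that is, $b>r_0$. Finally,
\[
\frac{d}{da}\zeta(p(a))=\xi_S'(a)+\frac{m\,b'(a)}{F(b)G(b)}=-\frac{|\xi_S'(a)|\,D(a)}{F(b)}<0 .\qedhere
\]
\end{proof}

\subsubsection{Dispersal curve}

\begin{lemma}\label{lem:k}
For $a\in(r_m,a_F)$, the function $P(a,\cdot)$ has at most one zero $\kappa(a)$ in $(a,\infty)$; put $\kappa(a):=\infty$ if there is none. It is positive on $(a,\kappa(a))$ and negative on $(\kappa(a),\infty)$. The function
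\[
k(a):=\min\{\kappa(a),b(a)\}
\]
is continuous, satisfies $k(a)>a_F$, and tends to $a_F$ as $a\nearrow a_F$. Moreover, $k(a)=b(a)$ for $a\le a_\star$, and $k(a)=\kappa(a)<b(a)$ for $a>a_\star$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:focal}, there is a unique $\tilde a\in(a_F,a_\infty)$ with $\xi_S(\tilde a)=\xi_S(a)$. By \eqref{eq:sign}, $P(a,\cdot)$ increases strictly from $0$ on $[a,\tilde a]$ and decreases strictly afterwards. This gives the signs, and $\kappa(a)>\tilde a>a_F$.

For each $x>a_F$, the sets $\{\kappa>x\}=\{P(\cdot,x)>0\}$ and $\{\kappa<x\}=\{P(\cdot,x)<0\}$ are open. So $\kappa$ is continuous with values in $(a_F,\infty]$. Since $P(a_F,x)<0$ for every $x>a_F$, we have $\kappa(a)\to a_F$ as $a\nearrow a_F$. The assertions on $k$ now follow from $b(a)>\xbar>a_F$ and Lemma \ref{lem:M}.
\end{proof}

We define the screening arcs $\Sigma_a$ and the waiting arcs $\Gamma_a$ by
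\begin{align*}
\Sigma_a&:=\{(x,\tau_a(x)):a<x\le k(a)\}, && r_m<a<a_F,\\
\Gamma_a&:=\{(x,\tau):x\ge b(a),\ \zeta(x,\tau)=\zeta(p(a))\}, && r_m<a\le a_\star .
\end{align*}
The outer endpoints of the arcs $\Sigma_a$ form the \emph{dispersal curve} $K$ and the \emph{curve of first switch} $\sigma$:
\[
K:=\{(k(a),\tau_a(k(a))):a_\star<a<a_F\},\qquad \sigma:=\{p(a):r_m<a\le a_\star\}.
\]
Finally, we put
\begin{gather*}
\mathcal S:=\{(x,\tau)\in\Theta:x\le r_m\}\ \cup\ \{(x,\tau_a(x)):r_m<a<a_F,\ a<x<k(a)\},\\
\mathcal T:=\bigcup_{r_m<a<a_\star}\Gamma_a,\qquad \Gamma:=\Gamma_{a_\star},
\end{gather*}
and we let $\mathcal V$ be the complement of $\mathcal S\cup\mathcal T\cup K\cup\Gamma$ in $[0,\infty)\times(0,\infty)$. If $a_\star=r_m$, the sets $\sigma$, $\mathcal T$ and $\Gamma$ are empty.

\subsection{Optimal synthesis}

We now state the two main results. Their proofs follow three auxiliary lemmas. In the first result $F$ and $\ell$ are again general.

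\begin{theorem}\label{thm:general}
Let Assumption \ref{ass} hold, with $\rho\ge0$ and $C>0$, and consider all initial data $x\ge0$, $\tau>0$. Let $\theta$ be the bounded, continuous, nondecreasing threshold of Proposition \ref{prop:threshold}, and let $C^\pm$ be given by \eqref{eq:prices}.
\begin{enumerate}
\item The feedback
\begin{equation}\label{eq:feedback}
\hat w(x,\tau):=\begin{cases}m,&\text{if }x<\theta(\tau),\\ 0,&\text{if }x\ge\theta(\tau),\end{cases}
\end{equation}
is optimal. That is, the equation $\dot y=F(y)-\hat w(y,\tau-t)$, $y(0)=x$, has a Carath\'eodory solution on $[0,\tau]$, and every such solution is an optimal trajectory.
\item Every optimal control is bang-bang with at most two switches. There are initial data from which an optimal control has two switches if and only if $C<C^-$.
\item The screening region $\{x<\theta(\tau)\}$ contains $\Theta$, and it equals $\Theta$ if and only if $C\ge C^+$. In that case the optimal control is unique for all initial data.
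\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:synthesis}
Consider the mass-action case \eqref{eq:mass}, with any $m\in(0,\mu_I]$, any $\mathcal R_0>0$ and any $\rho\ge0$, and let $C<C^+$. The sets $\mathcal S,\mathcal T,\mathcal V,K,\Gamma$ partition $[0,\infty)\times(0,\infty)$, and the following statements hold.
\begin{enumerate}
\item From $\mathcal S$, the unique optimal control is $w=m$ until $S_F$ is reached, and $w=0$ afterwards.
\item From $\mathcal T$, the unique optimal control is $w=0$ until $\sigma$ is reached, then $w=m$ until $S_F$ is reached, and $w=0$ afterwards.
\item From $\mathcal V$, the unique optimal control is the null control.
\item From $K$ (resp.\ $\Gamma$) there are exactly two optimal controls: the null control and the one described in item 1 (resp.\ item 2). At these points $V(\cdot,\tau)$ is not differentiable.
\item We have $\mathcal S=\{x<\theta(\tau)\}$. The threshold vanishes for $\tau\le\tau_S(0)$, and
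\[
\{(\theta(\tau),\tau):\tau\ge\tau_S(0)\}=S_F\cup K\cup\sigma .
\]
The curve $K$ is never empty, and $\sigma$ is nonempty if and only if $C<C^-$.
\end{enumerate}
In particular, $V=J^0-e^{-\rho\tau}P(a,x)$ on $\Sigma_a$, $V=J^0-e^{-\rho\tau}M(a)$ on $\Gamma_a$, and $V=J^0$ on $\mathcal V$.
\end{theorem}

The first two lemmas use only Assumption \ref{ass}.

\begin{lemma}\label{lem:right}
If $x\ge\theta(\tau)$, then some optimal control from $(x,\tau)$ has $\lambda(0)\le C$.
\end{lemma}

\begin{proof}
Take $x_n>x$ with $x_n\to x$, and optimal controls $m\mathbf 1_{[t_1^n,t_2^n]}$ from $(x_n,\tau)$, where $t_1^n=t_2^n$ is allowed. By \eqref{eq:sides}, their adjoint functions satisfy $\lambda_n(0)<C$. Along a subsequence, $(t_1^n,t_2^n)$ converges. The cost and $\lambda(0)$ are continuous in $(x,t_1,t_2)$, and $V$ is continuous. So the limit control is optimal and has $\lambda(0)\le C$.
\end{proof}

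\begin{lemma}\label{lem:low}
Suppose that $x\le r_m$ or that $C\ge C^+$. Then the optimal control from $(x,\tau)$ is unique. If $(x,\tau)\notin\Theta$, it is null. If $(x,\tau)\in\Theta$, it equals $m$ until $S$ is reached, at a state in $[0,r_m]$, and it is null afterwards.
\end{lemma}

\begin{proof}
Let $x\le r_m$. The state remains below $r_0$, so by Proposition \ref{prop:switches} an optimal control is $m\mathbf 1_{[0,t_2]}$ with $t_2\ge0$. The full-screening trajectory $y$ from $x$ is nondecreasing and stays in $[0,r_m]$. Hence $\Lambda(y(t),\tau-t)$ decreases strictly to $0$. The gain \eqref{eq:gain} therefore has a unique maximizer $t_2$, namely the first time at which $\Lambda\le C$.

If $x>r_m$ and $C\ge C^+$, every trajectory stays in $(r_m,\infty)$, where $\Lambda<C$. Then every control that is not null has negative gain.
\end{proof}

\begin{lemma}\label{lem:disjoint}
In the setting of Theorem \ref{thm:synthesis}, the arcs $\Sigma_a$, for $r_m<a<a_F$, and $\Gamma_a\setminus\{p(a)\}$, for $r_m<a\le a_\star$, are all pairwise disjoint.
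\end{lemma}

\begin{proof}
Distinct screening arcs lie on distinct levels of $\xi$, by Lemma \ref{lem:focal}. Distinct waiting arcs lie on distinct levels of $\zeta$, by Lemma \ref{lem:M}. Suppose that a point $Q$ lies on $\Sigma_{a_1}$ and on $\Gamma_{a_2}\setminus\{p(a_2)\}$. Its state exceeds $r_0$, and $1/|F|>1/G$ on $(r_0,\infty)$.

Along $\Gamma_{a_2}$ we have $d\xi/dx=1/|F|-1/G>0$. So $\xi_S(a_1)=\xi(Q)>\xi(p(a_2))=\xi_S(a_2)$, which gives $a_1<a_2\le a_\star$. In particular, $\Sigma_{a_1}$ ends at $p(a_1)$. Along this arc, between $Q$ and $p(a_1)$, we have $d\zeta/dx=1/G-1/|F|<0$. So $\zeta(p(a_1))\le\zeta(Q)=\zeta(p(a_2))$. By Lemma \ref{lem:M} this gives $a_1\ge a_2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
\begin{enumerate}
\item Among the optimal controls $m\mathbf 1_{[t_1,t_2]}$ with $t_1\le t_2$, choose by compactness one for which $t_2-t_1$ is minimal. Outside $(t_1,t_2)$ we have $\lambda\le C$, hence $y(t)\ge\theta(\tau-t)$. Suppose that $y(t)\ge\theta(\tau-t)$ also at some $t\in(t_1,t_2)$, and replace the tail after $t$ by the control of Lemma \ref{lem:right}. The new control is optimal, starts screening at $t_1$, and has adjoint value at most $C$ at time $t$. By Proposition \ref{prop:switches} its screening interval is $[t_1,t]$, which contradicts minimality. So the chosen trajectory solves the closed-loop equation.

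Now let $y$ be any closed-loop solution, with control $w$. The function
\[
\Phi(t):=\int_0^te^{-\rho s}\big[\ell(y)+Cw\big]ds+e^{-\rho t}V(y(t),\tau-t)
\]
is Lipschitz. Let $t<\tau$ be a Lebesgue point of $w$ at which $\Phi$ is differentiable. By \eqref{eq:sides} and Lemma \ref{lem:right}, there is an optimal triple $(y^*,w^*,\lambda^*)$ from $(y(t),\tau-t)$ with $\lambda^*(0)>C$ if $w(t)=m$, and $\lambda^*(0)\le C$ if $w(t)=0$. The control $w^*$ equals a constant $w^*_0$ near time $0$, and \eqref{eq:pmp} gives $(C-\lambda^*(0))(w(t)-w^*_0)=0$.

For small $h>0$ we have $y(t+h)-y^*(h)=-h(w(t)-w^*_0)+o(h)$. Using first the optimality of $w^*$ and then \eqref{eq:tangent} at $(y^*(h),\tau-t-h)$, we obtain
\begin{align*}
e^{\rho t}\big(\Phi(t+h)-\Phi(t)\big)
&=hC(w(t)-w_0^*)+o(h)\\
&\quad+e^{-\rho h}\big[V(y(t+h),\tau-t-h)-V(y^*(h),\tau-t-h)\big]\\
&\le h\,(C-\lambda^*(0))(w(t)-w^*_0)+o(h)=o(h).
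\end{align*}
Thus $\Phi'\le0$ almost everywhere, and $J(w;x,\tau)=\Phi(\tau)\le\Phi(0)=V(x,\tau)$.

\item By Proposition \ref{prop:switches}, we only have to produce two switches when $C<C^-$. Let $y$ be the full-screening trajectory from $r_0$. The gain of $w\equiv m$ from $(r_0,\tau)$ is
\[
\int_0^\tau e^{-\rho t}\big[\ell(r_0)-\ell(y(t))-Cm\big]dt .
\]
If $\rho=0$, the integrand tends to $m(C^--C)>0$. If $\rho>0$, integration by parts and $e^{-\rho t}=\omega(y(t))$ show that the integral tends to $m(C^--C)/\rho>0$. By continuity, the null control fails to be optimal from some point with $x>r_0$.

If $\theta\le r_0$ everywhere, then \eqref{eq:pmp} and \eqref{eq:sides} would force $w=0$ as long as the state exceeds $r_0$. A null trajectory never leaves $(r_0,\infty)$, so the optimal control from that point would be null. Hence $\theta(\tau_1)>r_0$ for some $\tau_1$.

Take $x>\sup\theta$, and a time $s$ at which the null trajectory from $x$ is below $\theta(\tau_1)$. By \eqref{eq:pmp} and \eqref{eq:sides}, an optimal control from $(x,s+\tau_1)$ vanishes near $t=0$ and is not null. It therefore has two switches.

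\item On $\Theta$ every control has $\lambda(0)\ge\Lambda>C$. So $\Theta\subseteq\{x<\theta(\tau)\}$ by Lemma \ref{lem:right}. If $C\ge C^+$, Lemma \ref{lem:low} gives uniqueness and shows that the null control is optimal outside $\Theta$. Hence $x\ge\theta(\tau)$ there.

If $C<C^-$, let $(b,\tau)$ be the point of first switch of an optimal control with two switches. Then $b=\theta(\tau)>0$, and $\Lambda(b,\tau)<C$ by Lemma \ref{lem:basic}. Points slightly to its left are in the screening region but not in $\Theta$.

If $C^-\le C<C^+$, then $a_\infty>r_m$, and the full-screening trajectory $y$ from $a_\infty$ is strictly decreasing. As $\tau\to\infty$, the gain of $m\mathbf 1_{[0,1]}$ from $(a_\infty,\tau)$ increases to
\[
m\int_0^1e^{-\rho t}\big[\Lambda(y(t),\infty)-C\big]dt>0 .
\]
So the null control is not optimal from some $(x,\tau)$ with $x>a_\infty$. By Proposition \ref{prop:switches}, an optimal control from this point has $t_1=0$, whence $\theta(\tau)\ge x>a_\infty$. Thus $(a_\infty,\tau)$ is in the screening region but not in $\Theta$.\qedhere
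\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:synthesis}]
The five sets form a partition by Lemmas \ref{lem:k} and \ref{lem:disjoint}. Initial states $x\le r_m$ are covered by Lemma \ref{lem:low}, so let $x>r_m$.

Suppose that $m\mathbf 1_{[t_1,t_2]}$, with $t_1<t_2$, is optimal from $(x,\tau)$. Its gain is nonnegative. Put $a:=y(t_2)$ and $z:=y(t_1)$, so that $r_m<a<z$ and $(a,\tau-t_2)\in S$. If $a\ge a_F$, then \eqref{eq:sign} and Lemma \ref{lem:focal} give $\Lambda<C$ for $t\in[t_1,t_2)$, and the gain is negative. Hence $a<a_F$.

Since $\lambda_a(z)=\lambda(t_1)\ge C$, we have $z\le b(a)$. The gain equals $e^{-\rho\tau}P(a,z)$, so also $z\le\kappa(a)$. If $t_1=0$, this says that $(x,\tau)\in\Sigma_a$. If $t_1>0$, then $\lambda(t_1)=C$, so $z=b(a)$ and $M(a)\ge0$. By Lemma \ref{lem:M}, $a\le a_\star$ and $b(a)>r_0$, whence $(x,\tau)\in\Gamma_a\setminus\{p(a)\}$.

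By Lemma \ref{lem:disjoint}, a point lies on at most one of these arcs, and the arc determines the control. So each point has at most one candidate for optimality besides the null control. By Lemmas \ref{lem:M} and \ref{lem:k}, the gain of this candidate is positive on $\mathcal S\cup\mathcal T$ and zero on $K\cup\Gamma$. On $\mathcal V$ there is no such candidate. Since an optimal control exists, this proves the description of the optimal controls in items 1--4, and the formulas for $V$. On $K\cup\Gamma$, the two optimal controls have different values of $\lambda(0)$ by Lemma \ref{lem:basic}. Both values satisfy \eqref{eq:tangent}, so $V(\cdot,\tau)$ is not differentiable there.

It remains to prove item 5. From $\mathcal S$, the unique optimal control has $\lambda(0)>C$, so $x<\theta(\tau)$ by Lemma \ref{lem:right}. From any other point, some optimal control has $\lambda(0)\le C$, so $x\ge\theta(\tau)$. This proves $\mathcal S=\{x<\theta(\tau)\}$.

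The curve $S_F\cup K\cup\sigma$ does not meet $\mathcal S$. For $S_F$, this holds because $S\cap\Theta=\emptyset$ and $\xi_S$ is injective on $(r_m,a_F]$. From each point of the curve some optimal control has $\lambda(0)\ge C$. For $S_F$, this follows from $\lambda(0)\ge\Lambda$. Hence the curve lies on $\{x=\theta(\tau)\}$.

By Lemma \ref{lem:k} the curve is connected. It contains $(0,\tau_S(0))$, and it is unbounded in $\tau$ because
\[
\tau_a(k(a))\ge\int_a^{a_F}\frac{dz}{G(z)}\to\infty\qquad\text{as } a\searrow r_m .
\]
It is therefore the whole graph of $\theta$ over $[\tau_S(0),\infty)$, and $\theta=0$ on $(0,\tau_S(0)]$ by monotonicity. Finally, $K\ne\emptyset$ since $a_\star<a_F$. By items 1--4, $\sigma\ne\emptyset$ exactly when some optimal control has two switches, and by Theorem \ref{thm:general} this means $C<C^-$.
\end{proof}

In the mass-action case, the optimal feedback is thus computed from quadratures and scalar equations, each of which has at most one root in the relevant interval:
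\begin{enumerate}
\item Compute $r_m$, $r_0$ and the prices \eqref{eq:prices}. If $C\ge C^+$, screen exactly on $\Theta$.
\item If $C<C^+$, find $a_F$ from \eqref{eq:aF} and discard the part of $S$ beyond $a_F$.
\item If $C\ge C^-$, put $a_\star=r_m$. Otherwise find $b(\cdot)$ from \eqref{eq:b} and solve $M(a_\star)=0$.
\item For $a\in(a_\star,a_F)$, solve $P(a,k)=0$ with $k>a$. Screen exactly when the prevalence is to the left of $S_F\cup K\cup\sigma$.
\end{enumerate}

\subsection{The undiscounted mass-action case}\label{sec:undiscounted}

Put $\Delta:=B^2+4A\mu_I$, and let $r_0^-:=(B-\sqrt\Delta)/(2A)$ be the negative root of $F$.

\begin{corollary}\label{cor:zero}
In the mass-action case with $\rho=0$, we have $C^-=C^+=(r_0-r_m)/m$. The inequality $C<C^+$ is equivalent to $\xbar>(r_m+r_0)/2$. When it holds,
\[
a_F=\xbar-\frac{mC}{2},\qquad a_\infty=2\xbar-r_0,\qquad b(a)=2\xbar-a,\qquad \lim_{\tau\to\infty}\theta(\tau)=2\xbar-r_m,
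\]
\[
\tau_S(a)=\frac1{\sqrt\Delta}\log\frac{1-AC(a-r_0)}{1-AC(a-r_0^-)},
\]
and $V<J^0$ at every point of $S\setminus S_F$.
\end{corollary}

\begin{proof}
Here $\omega\equiv1$. The first two assertions follow from Lemma \ref{lem:prices}, and the formula for $b$ follows from \eqref{eq:b}. Appendix \ref{app:q} gives $q\equiv AC^2$, and \eqref{eq:aF} then gives $a_F$. Integration of the logistic equation yields
\[
\Lambda(x,\tau)=\frac1A\,\frac{1-e^{-\sqrt\Delta\,\tau}}{(x-r_0^-)-(x-r_0)e^{-\sqrt\Delta\,\tau}},
\]
from which we read off $\tau_S$ and $a_\infty=r_0^-+1/(AC)=2\xbar-r_0$. The limit of $\theta$ is obtained along $\sigma$ as $a\searrow r_m$. By \eqref{eq:sign} and Lemma \ref{lem:focal}, the full-screening trajectory from a point of $S\setminus S_F$ enters $\Theta$ at once. A short period of screening thus has positive gain.
\end{proof}

\begin{remark}
The formulas for $\Lambda$, $\tau_S$ and $b$ are those of \cite{GRV}. For $\xbar\le(r_m+r_0)/2$, Theorem \ref{thm:general} confirms the feedback proposed there.

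Now let $\xbar>(r_m+r_0)/2$. Propositions 3 and 4 of \cite{GRV} both assert that $V=J^0$ at the points $(a,\tau_S(a))$ with $a<\min\{a_\infty,\xbar\}$. Since $a_F<\min\{a_\infty,\xbar\}$, Corollary \ref{cor:zero} contradicts this on $[0,1]\times[0,T]$ as soon as $a_F<1$ and $T>\tau_S(a_F)$. The proofs in \cite{GRV} check the Hamilton--Jacobi--Bellman equation region by region and then apply \cite[Corollary 7.3.4]{bressan}, which requires a continuous candidate value function. That candidate jumps across $S$ beyond $a_F$. Indeed, from nearby points of $\Theta$ the full-screening trajectory moves away from $S$ and returns to it only at a state below $a_F$, with a gain bounded away from zero.
\end{remark}

\begin{example}
Take $\beta=1$, $\gamma=\mu=2/5$, $p_I=1/5$, $\eta=0$, $\pi=1$, $C=2$ and $\rho=0$. The assumptions of \cite{GRV} hold, with
\[
\mathcal R_0=\tfrac54,\qquad m=\mu_I=\tfrac2{25},\qquad r_m=\tfrac15,\qquad r_0=\tfrac25,\qquad \xbar=\tfrac7{20},\qquad a_\infty=\tfrac3{10}.
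\]
Since $\xbar\le r_0$, the feedback of \cite[Proposition 3]{GRV} screens only on $\Theta\subset\{x<3/10\}$. From $x=2/5$ it never screens, and its cost over a horizon $T$ is $2T/5$. Full screening gives $y(t)=\frac25(2-e^{-t/5})^{-1}$, with cost
\[
\log\big(2e^{T/5}-1\big)+\frac{4T}{25}<\frac{9T}{25}+\log2 .
\]
The excess cost of that feedback is therefore greater than $T/25-\log 2$, which is positive for $T\ge18$.

For these data, the optimal threshold leaves $S$ at $a_F=27/100$, $\tau=\frac53\log21$, and it tends to $1/2$. The curve $\sigma$ lies in $\{2/5<x<1/2\}$. So optimal controls with two switches occur from prevalences in $[0,1]$, although $\xbar<r_0$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

Under Assumption \ref{ass}, entry screening is optimal when the prevalence is low enough and the remaining time is long enough, and it is applied during at most one interval. This does not depend on a perfect test, on the value of $\mathcal R_0$ or on the absence of discounting.

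In the mass-action case there are three regimes. For $C\ge C^+$, the screening region is $\Theta$. For $C^-\le C<C^+$, a range that exists only with discounting, the region is bounded by $S_F$ and the dispersal curve, and screening starts immediately or never. For $C<C^-$, a curve of first switch is also present, and it can be optimal to let a high prevalence fall before screening starts. Depending on the data, parts of these curves may lie beyond $x=1$ or beyond the planning horizon.

We have proved the description by a single dispersal curve $K$ only for mass-action incidence with linear costs. For other concave data, $V$ and hence $\theta$ are obtained by minimizing over the two switching times, but we have not determined the set of points with several optimal controls.

\appendix

\section{Appendix}

Both computations concern the mass-action case with $C<C^+$ and $\rho\ge0$.

\subsection{The function $q$ is nondecreasing}\label{app:q}

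Let $y$ be the null trajectory from $x$, and put
\[
Y(t):=\frac{\partial y(t)}{\partial x}=\exp\int_0^tF'(y(s))\,ds,\qquad I(t):=\int_0^tY(s)\,ds .
\]
Since $F''=-2A$, we have $\partial Y/\partial x=-2AIY$. Hence
\[
\Lambda(x,\tau)=\int_0^\tau e^{-\rho t}Y\,dt,\qquad -\Lambda_x(x,\tau)=2A\int_0^\tau e^{-\rho t}IY\,dt .
\]
Let $x=a<a_\infty$. For $v\in[0,C]$, define $t(a,v)\in[0,\tau_S(a)]$ by $\Lambda(a,t(a,v))=v$. Then $dv=e^{-\rho t}Y\,dt$ and $dI=e^{\rho t}\,dv$, so
\[
q(a)=2A\int_0^CI(t(a,v))\,dv=2A\int_0^C(C-v)\,e^{\rho\,t(a,v)}\,dv .
\]
Because $\Lambda_x<0<\Lambda_\tau$, the time $t(a,v)$ is nondecreasing in $a$, and so is $q$. For $\rho=0$ the formula gives $q\equiv AC^2$.

\subsection{The function $|b'|$ is nondecreasing}\label{app:b}

By Lemma \ref{lem:focal}, $\xbar>r_m$. For $x>r_m$, put $s:=x-\xbar$ and
\[
U(x):=\int_{\xbar}^x\omega(z)(z-\xbar)\,dz,\qquad Z:=2UU''-(U')^2 .
\]
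For $x\ne\xbar$ we have $U(x)>0$, and we put $\chi:=(U')^2/(2U)$. Equation \eqref{eq:b} reads $U(b(a))=U(a)$, so
\[
b'(a)^2=\frac{\chi(a)}{\chi(b(a))}.
\]
As $b$ is decreasing, it suffices to prove that $\chi$ is nondecreasing on $(r_m,\xbar)$ and on $(\xbar,\infty)$. Now $\chi'=U'Z/(2U^2)$ and $U'=\omega s$, so we must show that $sZ\ge0$. We have $Z(\xbar)=0$ and $Z'=2UU'''$. From $\omega'=\rho\omega/G$ we get
\[
U''=\frac{\omega}{G}\,(G+\rho s),\qquad U'''=\frac{\rho\,\omega}{G^2}\,\big(2G-sG'+\rho s\big).
\]

Let $s>0$. Since $G$ is quadratic, $2G(x)-sG'(x)=2G(\xbar)+sG'(\xbar)>0$. Thus $U'''\ge0$ on $(\xbar,\infty)$, and $Z\ge0$ there.

Let $s<0$. If $G+\rho s\le0$ at $x$, then $U''(x)\le0$, and so $Z(x)\le0$. Otherwise the increasing function $G+\rho s$ is positive on all of $[x,\xbar]$. On this interval,
\[
2G-sG'+\rho s=(G+\rho s)+G+|s|\,G'>0 .
\]
Hence $Z'\ge0$ on $[x,\xbar]$, and again $Z(x)\le Z(\xbar)=0$.

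\end{document}
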